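# Entropy production and incoming information transfer in bipartite and non-bipartite Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information dynamics attributes part of the entropy production of a subsystem $X$ to the information it receives from a partner $Y$. The familiar bound on the heat that $X$ can absorb involves instead the information it sends. We ask whether the received information sets a limit too. For nonsingular stationary Gaussian sequences of time-even variables, which need be neither Markov nor bipartite, we prove that $\sigma+s\sigma_x+s^2T_{y\to x}\ge0$ for every $s\ge-1$. Here $\sigma$ and $\sigma_x$ are the irreversibilities of the whole and of $X$, and $T_{y\to x}$ is the transfer entropy into $X$. In particular $-\sigma_x\le2\sqrt{\sigma T_{y\to x}}$. For stable linear Langevin systems, with arbitrary dimensions and correlated noise allowed, these inequalities and their counterparts for $Y$ are, up to closure, the only constraints on the five rates involved. We then treat an overdamped particle in a one-dimensional harmonic trap under bipartite linear feedback. If the transfer entropy from the feedback force to the particle is at most $\epsilon$ times that in the opposite direction, the largest fraction of the latter that can be turned into work is asymptotic to $\pi^2/(e\ln^2\epsilon)$ as $\epsilon\to0$. A four-state jump process violates both laws.

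## I. Introduction

Szilard's analysis of the one-molecule engine in 1929 tied the work a demon can extract to what the demon has measured [1]. The modern second laws for feedback keep this emphasis [2–5]. In a bipartite steady state, the rate $\mathcal P$ at which a system $X$ draws heat from its bath, in units of $k_BT$, obeys

$$\mathcal P\le\dot T_{x\to y},\tag{1}$$

where $\dot T_{x\to y}$ is the transfer entropy rate [6] from the system to its controller $Y$.

Spinney, Lizier and Prokopenko [7] gave an account of the same heat that points the other way. They divide the entropy production of $X$ into a non-negative part due to information storage and a part due to information transfer. Only the second part can make the total negative, and it is built from the transfer entropy *into* $X$. This raises a question that, to our knowledge, has not been asked. Does entropy production due to information transfer require any information to be transferred? In the language of engines, how much information must a controller send to a system in order to draw heat from it?

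*Background.* The transfer contribution first appeared in Refs. [8, 9]. Reference [7] extended the balance to non-bipartite dynamics, where Eq. (1) fails and an interaction irreversibility must be included. Chétrite *et al.* [10] obtained a different non-bipartite second law from backward transfer entropies. The measured information needed for a given performance has been studied for linear demons [11] and for general steady-state control [12].

The closest results in form to ours are quadratic trade-offs. Tanogami, Van Vu and Saito [13] bound power at given efficiency when the controller is fast, with current fluctuations as coefficients. References [14, 15] bound the learning rate by dissipation, with a Fisher information as coefficient. These works treat bipartite dynamics, and their bounds do not involve the transfer entropy into the system.

Our methods draw on three established ideas. The first is the reduction of a Gaussian information density to canonical correlations [16]. The second is the use of exponential moments to bound a change of mean by a relative entropy [17]. The third is the combination of Bode's integral with information rates [18].

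*Outline.* Section II recalls the irreversibility measures of Ref. [7]. Section III proves a one-parameter family of second laws for stationary Gaussian processes, which includes the ordinary second law and the generalised law of Ref. [7]. Section IV applies it to bipartite linear engines. For a particle in a one-dimensional harmonic trap, it also finds the sharp asymptotic trade-off between the two directions of transfer when dissipation is unrestricted. Section V shows that the family is complete for linear Langevin systems once correlated noise is allowed. Section VI gives the extremal two-variable model and a jump process which shows that the laws do not hold for general dynamics.

## II. Computational irreversibility in a steady state

Let $z_i=(x_i,y_i)$, $0\le i\le n$, be a stationary sequence, with $x_i$ and $y_i$ vectors of any finite dimension. Throughout, all variables are even under time reversal and the reversed dynamics coincide with the forward dynamics. We write $P$ for the law of the path and $\tilde P$ for the law of the reversed path. Their averages are $\langle\cdot\rangle$ and $\langle\cdot\rangle_\sim$.

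The pathwise transfer entropy and its mean are

$$\mathcal T_{y\to x}=\sum_{i=0}^{n-1}\ln\frac{p(x_{i+1}|x_{0:i},y_{0:i})}{p(x_{i+1}|x_{0:i})},\qquad T_{y\to x}=\langle\mathcal T_{y\to x}\rangle .$$

The mean irreversibilities of Ref. [7] for the whole system, for storage in $X$ and for transfer into $X$ are

$$\sigma=D(P\|\tilde P),\qquad\sigma_x^A=D(P_X\|\tilde P_X),\qquad\sigma_x^T=\langle\mathcal T_{y\to x}\rangle-\langle\mathcal T_{y\to x}\rangle_\sim ,\tag{2}$$

where $D$ is relative entropy. Because reversal is an involution, the arguments of either relative entropy may be exchanged. The computational irreversibility of $X$ is $\sigma_x=\sigma_x^A+\sigma_x^T$, and likewise for $Y$. The interaction irreversibility is $\sigma_{\rm int}=\sigma-\sigma_x-\sigma_y$. With the labels exchanged, the generalised second law of Ref. [7] reads

$$\sigma-\sigma_x+T_{y\to x}\ge0 .\tag{3}$$

By a *linear system* we mean the stationary solution of $dz=Mz\,dt+dW$. The eigenvalues of $M$ have negative real parts, and $dW$ has a positive definite covariance $Q\,dt$. Write $b=Mz=(b_x,b_y)$, and let $\hat b_x$ be the conditional mean of $b_x$ given the past of $X$. Refining the sampling interval gives the usual rates (Appendix A; see also Refs. [10, 19]):

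$$\dot\sigma=\frac{2\langle b^{\mathsf T}Q^{-1}\circ dz\rangle}{dt},\qquad\dot\sigma_x=\frac{2\langle b_x^{\mathsf T}Q_{xx}^{-1}\circ dx\rangle}{dt},\qquad\dot T_{y\to x}=\tfrac12\big\langle|Q_{xx}^{-1/2}(b_x-\hat b_x)|^2\big\rangle .\tag{4}$$

Here $\circ$ is the Stratonovich product. When $X$ is an overdamped system in a heat bath, $\mathcal P=-\dot\sigma_x$. The system is bipartite when $Q_{xy}=0$, and then $\dot\sigma_{\rm int}=0$.

## III. A family of second laws for Gaussian processes

In this section $z_{0:n}$ is Gaussian with nonsingular covariance. No Markov or bipartite property is assumed.

### A. Fluctuations of the pathwise transfer entropy

Let $\Sigma_i$ be the covariance of the error in predicting $x_{i+1}$ from $z_{0:i}$. Let $\hat\Sigma_i$ be the corresponding covariance for prediction from $x_{0:i}$. Multiply these errors by $\Sigma_i^{-1/2}$ and $\hat\Sigma_i^{-1/2}$ to obtain $w_i$ and $\hat w_i$, and stack them into vectors $w$ and $\hat w$. Each of these is a standard Gaussian vector, and

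$$T_{y\to x}=\frac12\sum_i\ln\frac{\det\hat\Sigma_i}{\det\Sigma_i},\qquad\delta\mathcal T:=\mathcal T_{y\to x}-T_{y\to x}=\tfrac12\big(|\hat w|^2-|w|^2\big).$$

Since $w_i$ is independent of the joint past, the matrix $\langle w\hat w^{\mathsf T}\rangle$ is block triangular. Its diagonal blocks are $\Sigma_i^{1/2}\hat\Sigma_i^{-1/2}$, so its determinant is $e^{-T_{y\to x}}$. Writing its singular values as $\sqrt{1-\theta_j}$, with $0\le\theta_j<1$, we have

$$T_{y\to x}=-\frac12\sum_j\ln(1-\theta_j).\tag{5}$$

The path $x_{0:n}$ is equivalent to the pair $(x_0,\hat w)$, and $x_0$ is independent of $(w,\hat w)$. After separate orthogonal transformations of $w$ and $\hat w$, their scalar components therefore satisfy

$$w_j=\sqrt{1-\theta_j}\,\hat w_j+\sqrt{\theta_j}\,\xi_j ,$$

where $\xi$ is standard Gaussian and independent of $x_{0:n}$. Integrating over $\xi$ gives, for $s>-1$,

$$\psi_s:=\ln\big\langle e^{s\,\delta\mathcal T}\,\big|\,x_{0:n}\big\rangle=\frac12\sum_j\left[\frac{s(1+s)\theta_j}{1+s\theta_j}\,\hat w_j^2-\ln(1+s\theta_j)\right].$$

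Integrating over $\hat w$ then gives

$$\ln\langle e^{\psi_s}\rangle=-\frac12\sum_j\ln(1-s^2\theta_j)\le s^2T_{y\to x}\qquad(-1<s\le1),\tag{6}$$

$$(1+s)\ln\langle e^{\psi_s/(1+s)}\rangle=\frac s2\sum_j\ln(1+s\theta_j)\le s^2T_{y\to x}\qquad(s>-1).\tag{7}$$

Both inequalities follow term by term from Eq. (5). For Eq. (6), and for Eq. (7) with $s<0$, use $-\ln(1-t\theta)\le-t\ln(1-\theta)$ for $0\le t\le1$. For Eq. (7) with $s\ge0$, use $\ln(1+s\theta)\le s\theta\le-s\ln(1-\theta)$.

### B. Relating irreversibility and transferred information

The Gibbs variational inequality states that $\int f\,d\mu'\le D(\mu'\|\mu)+\ln\int e^fd\mu$ for probability measures $\mu'$ and $\mu$. We use it twice.

First apply it to $f=s\,\delta\mathcal T$ and the conditional laws of $y_{0:n}$ given $x_{0:n}$ under $\tilde P$ and $P$, and average over $\tilde P_X$. By the chain rule the averaged relative entropy is $\sigma-\sigma_x^A$. By Eq. (2), $\langle\delta\mathcal T\rangle_\sim=-\sigma_x^T$. Hence

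$$-s\sigma_x^T\le\sigma-\sigma_x^A+\langle\psi_s\rangle_\sim .$$

Next apply it to $f=\psi_s/c$, with $c>0$, and the marginal laws $\tilde P_X$ and $P_X$. This yields

$$-s\sigma_x^T\le\sigma+(c-1)\sigma_x^A+c\ln\langle e^{\psi_s/c}\rangle .$$

For $c=1$ the storage term disappears and Eq. (6) applies. For $c=1+s$ it combines with the transfer term to form $\sigma_x$, and Eq. (7) applies. The endpoint $s=-1$ follows by continuity. This proves our first result.

*Every stationary Gaussian sequence with nonsingular path covariance satisfies*

$$\sigma+s\,\sigma_x^T+s^2\,T_{y\to x}\ge0\qquad\text{for }|s|\le1,\tag{8}$$

$$\sigma+s\,\sigma_x+s^2\,T_{y\to x}\ge0\qquad\text{for }s\ge-1.\tag{9}$$

*By Appendix A, Eq. (9) also holds for the rates of every linear system.*

At $s=0$ Eq. (9) is the second law, and at $s=-1$ it is Eq. (3). Optimising over $s$ gives the equivalent forms

$$|\sigma_x^T|\le g(\sigma,T_{y\to x}),\qquad-2\sqrt{\sigma\,T_{y\to x}}\le\sigma_x\le g(\sigma,T_{y\to x}),\tag{10}$$

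where

$$g(\sigma,T)=\begin{cases}2\sqrt{\sigma T},&\sigma\le T,\\ \sigma+T,&\sigma\ge T.\end{cases}$$

Thus Eq. (3) has a slack of at least $(\sqrt{T_{y\to x}}-\sqrt\sigma)^2$ whenever $\sigma\le T_{y\to x}$. Moreover, a linear system that draws heat at a rate $\mathcal P>0$ must receive information at a rate

$$\dot T_{y\to x}\ge\frac{\mathcal P^2}{4\dot\sigma}.\tag{11}$$

Unlike Eq. (1), this bound needs no correction when the noises are correlated.

## IV. Bipartite systems with feedback

### A. Power and efficiency

Consider a bipartite linear system with $\mathcal P>0$, and define the efficiency $\eta=\mathcal P/\dot\sigma_y$. Then $\dot\sigma=\mathcal P(1-\eta)/\eta$, which is positive by Eq. (10). We obtain

$$\mathcal P\le4\,\frac{1-\eta}{\eta}\,\dot T_{y\to x},\qquad\qquad\mathcal P\le4\eta(1-\eta)\,\dot T_{x\to y}\quad\text{if }\eta\ge\tfrac12 .\tag{12}$$

The first bound is Eq. (11). The second is Eq. (9) for $Y$ at $s=-2(1-\eta)$.

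These have the same dependence on efficiency as the two bounds of Ref. [13], where efficiency is measured against the information flow. Here the coefficients are the two transfer entropies, and no separation of time scales is needed. A related threshold at efficiency one half was found for linear sensors in Ref. [20].

### B. Measurement and actuation

Equation (11) lets a controller send very little information if it dissipates enough. We now allow unlimited dissipation and show that a price remains, which is paid in measured information.

Take a particle in a harmonic trap, subject to a feedback force $y$:

$$dx=(-ax+y)\,dt+dW,\qquad y(t)=\int_{-\infty}^t h(t-t')\,dW(t')+y_0(t).\tag{13}$$

Here $a>0$, $W$ is a standard Wiener process, and $y_0$ is a centred stationary Gaussian process independent of $W$. Let $H(\lambda)$ be the Laplace transform of $h$, and let $N(\omega)$ be the spectral density of $y_0$. We call the feedback *bipartite linear* if:

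- $H$ is real rational and not identically zero, has all its poles in $\operatorname{Re}\lambda<0$, and is $O(\lambda^{-2})$ at infinity;
- $N$ is bounded and rational, and $\omega^2N$ has a finite positive limit at infinity.

This is the closed-loop description of a stable feedback loop containing a finite-dimensional linear controller of any order. The decay of $H$ says that the white noise in $y$ is uncorrelated with $dW$. The subsystem $Y$ is the force alone, so the pair $(X,Y)$ need not be Markov.

Appendix B shows that, with $H$ evaluated at $i\omega$ inside integrals over the real line,

$$\mathcal P=2aH(a)-\frac1\pi\int\frac{\omega^2(|H|^2+N)}{\omega^2+a^2}\,d\omega,\tag{14}$$

$$\dot T_{x\to y}=\frac1{4\pi}\int\ln(1+\gamma)\,d\omega,\qquad\dot T_{y\to x}\ge\frac1{4\pi}\int\ln(1+\nu)\,d\omega,\tag{15}$$

where $\gamma=|H|^2/N$ and $\nu=N/|1+H|^2$. The inequality is an equality when $1+H$ has no zeros in the right half-plane.

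Let $\mathcal E(\epsilon)$ be the supremum of $\mathcal P/\dot T_{x\to y}$ over all $a>0$ and all bipartite linear feedback with $\dot T_{y\to x}\le\epsilon\,\dot T_{x\to y}$. Our second result is the following.

*As $\epsilon\to0$,*

$$\mathcal E(\epsilon)=\big(1+o(1)\big)\,\frac{\pi^2}{e\,\ln^2\epsilon}.\tag{16}$$

We prove the upper bound next. Appendix C constructs controllers that attain it.

### C. The upper bound

Rescale so that $a=1$. Write $T=\dot T_{x\to y}$, $T'=\dot T_{y\to x}$ and $\Lambda=\ln(1/\epsilon)$, so that $T'\le e^{-\Lambda}T$. Define

$$F(\lambda)=\lambda H(\lambda),\qquad d\mu=\frac{d\omega}{\pi(1+\omega^2)},\qquad m=\int|F|^2d\mu .$$

Equation (14) gives $\mathcal P\le2|F(1)|-m$.

The function $F$ is bounded and analytic in the right half-plane, and $\mu$ is harmonic measure at $\lambda=1$. Therefore $\ln|F(1)|^2\le\int\ln|F|^2d\mu$. By Jensen's inequality, every bounded measurable $\phi(\omega)$ satisfies

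$$|F(1)|^2\le e^{-\bar\phi}\int|F|^2e^\phi\,d\mu,\qquad\bar\phi=\int\phi\,d\mu .\tag{17}$$

For $K>0$ choose

$$\phi=\begin{cases}\max\{K-\ln(1+\gamma),\,0\},&\nu\le e^{-K}/4,\\0,&\nu>e^{-K}/4.\end{cases}$$

Where $\phi>0$ we have $|H/(1+H)|^2=\gamma\nu\le1/4$, and hence $|1+H|\le2$. At such frequencies

$$|H|^2e^\phi=|1+H|^2\frac{\gamma}{1+\gamma}\,e^K\nu\le4e^K\nu\le5e^K\ln(1+\nu).$$

Since $\omega^2d\mu\le d\omega/\pi$, Eq. (15) gives $\int|F|^2e^\phi d\mu\le m+20e^KT'$. Inserting this in Eq. (17) and using $2\sqrt{\alpha\beta}\le\alpha+\beta$, we find

$$\mathcal P\le e^{-\bar\phi}+20e^KT'.\tag{18}$$

To bound $\bar\phi$, note that $K-\phi\le\ln(1+\gamma)+5Ke^K\ln(1+\nu)$ at every frequency. Thus

$$\int(K-\phi)\,d\omega\le4\pi T_1,\qquad T_1=T+5Ke^KT'.$$

Now $0\le K-\phi\le K$, and the density of $\mu$ decreases with $|\omega|$. So $\int(K-\phi)\,d\mu$ is largest when $K-\phi$ equals $K$ on $|\omega|\le2\pi T_1/K$ and vanishes elsewhere. This gives

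$$\bar\phi\ge\frac{2K}\pi\arctan t,\qquad t=\frac K{2\pi T_1}.\tag{19}$$

Take $K=\Lambda-3\ln\Lambda$ with $\Lambda$ large. The last term of Eq. (18) is then at most $20T/\Lambda^3$, and $T_1\le(1+5/\Lambda^2)T$. Three cases cover all possibilities, and the estimates are uniform in each.

1. If $t\le K^{-1/2}$, then $\arctan t\sim t$. Equation (19) gives
$$e^{-\bar\phi}\le\frac1{e\bar\phi}\le\big(1+o(1)\big)\frac{\pi^2T}{e\Lambda^2}.$$

2. If $t>K^{-1/2}$ and $T\ge1$, then $\bar\phi\ge\sqrt K/2$. Hence $e^{-\bar\phi}\le Te^{-\sqrt K/2}=o(T/\Lambda^2)$.

3. If $T<1$, we argue directly and may assume $\mathcal P>0$. Equation (17) with $\phi=0$ gives $|F(1)|^2\le m$, so $m<4$. By Cauchy–Schwarz, $|1+H|^2\le(1+|F|^2)(1+\omega^{-2})$, and hence
$$|F|^2\le\gamma\nu\,(1+|F|^2)(1+\omega^2).$$
Take logarithms and integrate against $\mu$. The last two factors contribute at most $\ln5$ and $\ln4$. Convexity of $r\mapsto\ln(1+e^r)$ and Eq. (15) give $\exp\int\ln\gamma\,d\mu\le e^{4T}-1$, and likewise for $\nu$ and $T'$. Therefore
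$$|F(1)|^2\le20(e^{4T}-1)(e^{4T'}-1)\le20e^8TT',$$
so $\mathcal P=O(Te^{-\Lambda/2})$.

This proves the upper bound in Eq. (16).

## V. Beyond the bipartite assumption

We now show that, once correlated noise is allowed, Eq. (9) leaves nothing out. The five rates of a linear system are the coefficients of the polynomials

$$q_x(s)=\dot\sigma+s\dot\sigma_x+s^2\dot T_{y\to x},\qquad q_y(s)=\dot\sigma+s\dot\sigma_y+s^2\dot T_{x\to y}.$$

Let $\mathcal K$ be the closure of the set of pairs $(q_x,q_y)$ realised by linear systems of all dimensions. Our third result is the following.

*The set $\mathcal K$ consists of exactly those pairs of polynomials of degree at most two that are non-negative on $[-1,\infty)$ and agree at $s=0$.*

Necessity is Eq. (9). For sufficiency, observe that rates add when independent systems are placed side by side, and scale together when time is rescaled. So $\mathcal K$ is a closed convex cone. We exhibit a set of generators.

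**Two squares.** Section VI A shows that

$$\big((1+us)^2,(1+vs)^2\big)\in\mathcal K\qquad\text{for all real }u,v.\tag{20}$$

**One square.** Take any linear system $z=(x,y)$, with polynomials $(q_x,q_y)$. Let $\chi$ be an independent reversible Ornstein–Uhlenbeck process, and form a new system with $X=(x,\,y+\delta\chi)$ and $Y=y$. This is an invertible linear image of $(z,\chi)$, so $\dot\sigma$ is unchanged. The drift, noise and history of $Y$ are unchanged, and hence so is $q_y$.

As $\delta\to0$, Eq. (4) shows that the irreversibility rate of $X$ tends to $\dot\sigma$. The drift of $X$ differs by $O(\delta)$ from $MX$, which is a function of $X$ alone. The transfer entropy rate into $X$ is therefore $O(\delta^2)$, and $(\dot\sigma(1+s),q_y)\in\mathcal K$. With Eq. (20), this shows that $(1+s,(1+vs)^2)\in\mathcal K$. By symmetry, so is $((1+us)^2,1+s)$.

**No squares.** The same argument with $X=z$ and $Y=z+\delta\chi$, for any irreversible linear system $z$, gives $(1+s,1+s)\in\mathcal K$.

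Now take a quadratic that is non-negative for $s\ge-1$, and write it in the variable $r=1+s$:

$$c_0+c_1r+c_2r^2=(\sqrt{c_0}-\sqrt{c_2}\,r)^2+(c_1+2\sqrt{c_0c_2})\,r .$$

Non-negativity for $r\ge0$ forces $c_0,c_2\ge0$ and $c_1+2\sqrt{c_0c_2}\ge0$. If the quadratic equals $1$ at $s=0$, it is therefore a convex combination of some $(1+us)^2$ and $1+s$, or a limit of such combinations. Using product weights, any pair of such quadratics lies in the closed convex hull of the generators.

If instead the common value at $s=0$ vanishes, the pair has the form $(\alpha^2s^2,\beta^2s^2)$. This is the limit of $((\delta+\alpha s)^2,(\delta+\beta s)^2)$ as $\delta\to0$. The proof is complete.

At fixed $\dot\sigma$, the constraints on the two subsystems are thus independent of one another. Up to closure, the exact range of the interaction irreversibility in linear systems is consequently

$$\dot\sigma-g(\dot\sigma,\dot T_{y\to x})-g(\dot\sigma,\dot T_{x\to y})\ \le\ \dot\sigma_{\rm int}\ \le\ \dot\sigma+2\sqrt{\dot\sigma\,\dot T_{y\to x}}+2\sqrt{\dot\sigma\,\dot T_{x\to y}}.\tag{21}$$

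## VI. Examples

### A. Two variables driven by correlated noise

The feedback model of Ref. [7] is already extremal. With unit noise strengths it reads

$$dx=(Ax+By)\,dt+dW_x,\qquad dy=(Cx+Dy)\,dt+dW_y,\qquad dW_x\,dW_y=\rho\,dt .$$

Put $\kappa=-(A+D)$ and $\Delta=B-C+\rho(A-D)$. The system is stable when $\kappa>0$ and $AD>BC$. The Lyapunov equation gives $\langle y\circ dx\rangle=-\langle x\circ dy\rangle=\Delta\,dt/2\kappa$, so Eq. (4) becomes

$$\dot\sigma=\frac{\Delta^2}{\kappa(1-\rho^2)},\qquad\dot\sigma_x=\frac{B\Delta}\kappa,\qquad\dot\sigma_y=-\frac{C\Delta}\kappa .$$

The variance $\Pi$ of $y$ given the past of $X$ solves the Kalman–Bucy equation $2D\Pi+1=(B\Pi+\rho)^2$. Hence (compare Refs. [7, 10])

$$\dot T_{y\to x}=\tfrac12B^2\Pi=\tfrac12\Big[\sqrt{(\rho B-D)^2+(1-\rho^2)B^2}-(\rho B-D)\Big].$$

The rate $\dot T_{x\to y}$ follows on replacing $(B,D)$ by $(C,A)$.

Given $u\ne v$, $\kappa>1$ and $0<\rho<1$, choose

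$$B=\frac u{u-v},\qquad C=-\frac v{u-v},\qquad\Delta=\frac{1-\rho^2}{2(u-v)}.$$

These choices fix $A$ and $D$. They give $B+C=1$, $\dot\sigma_x=2u\dot\sigma$ and $\dot\sigma_y=2v\dot\sigma$.

As $\rho\uparrow1$ we have $A-D\to C-B$. Then $AD-BC\to(\kappa^2-1)/4>0$, so the system is stable for $\rho$ near $1$. Also $\rho B-D$ and $\rho C-A$ both tend to $(\kappa+1)/2$. Therefore

$$\frac{\dot T_{y\to x}}{\dot\sigma}\to\frac{2\kappa}{\kappa+1}\,u^2,\qquad\frac{\dot T_{x\to y}}{\dot\sigma}\to\frac{2\kappa}{\kappa+1}\,v^2 .$$

Letting $\kappa\downarrow1$ proves Eq. (20), with $u=v$ following by closure.

A scalar stationary Gaussian process is reversible, so $\sigma_x^A=0$ in this model. The bound $|\sigma_x^T|\le2\sqrt{\sigma T_{y\to x}}$ for $\sigma\le T_{y\to x}$ is therefore also sharp, for both signs.

Equation (11) remains sharp without noise correlation. Take $\rho=0$, $D=-1$, $A=-\alpha<0$, $B=2u\Delta$ and $C=B-\Delta$, with $u<0$. Then $\mathcal P=2|u|\dot\sigma$, and $\dot T_{y\to x}/\dot\sigma\to(1+\alpha)u^2$ as $\Delta\to0$. Finally let $\alpha\to0$.

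### B. A four-state bipartite engine

Let $x,y\in\{0,1\}$ move on the ring

$$(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0).$$

The rates are $1$ in the direction shown and $1/L$ against it, with $L>1$, except that both rates out of $(0,0)$ are multiplied by $e^{-L}$. The stationary probabilities are $(e^L,1,1,1)/Z$, with $Z=e^L+3$. The net current is $(1-1/L)/Z$, so

$$Z\dot\sigma=4(1-1/L)\ln L,\qquad Z\mathcal P=(1-1/L)(L-2\ln L).$$

Let $k$ be the flip rate of one variable. The transfer entropy rate into that variable is $\langle k\ln(k/\hat k)-k+\hat k\rangle$, where $\hat k$ is the conditional mean of $k$ given the variable's own past [21]. Replacing $\hat k$ by any other positive function of that past cannot decrease this expression. Use $e^{-L}$ when the variable is $0$, and $1$ when it is $1$. Summing over the four states gives

$$Z\dot T_{y\to x}\le2,\qquad Z\dot T_{x\to y}\le L+2 .$$

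As $L\to\infty$ we find $\mathcal P/\sqrt{\dot\sigma\dot T_{y\to x}}\to\infty$. Using Eq. (1), we also find $\mathcal P/\dot T_{x\to y}\to1$ and $\dot T_{y\to x}/\dot T_{x\to y}\to0$. Neither Eq. (11) nor Eq. (16) extends to jump processes, whatever the constants.

This engine waits for a rare fluctuation and then responds in an unsurprising way. Each cycle yields a large amount of heat but sends only a bounded amount of information.

## VII. Discussion and Conclusions

Whether entropy production due to information transfer requires transferred information depends on the dynamics. A jump process can draw heat with an incoming transfer entropy that is negligible in comparison, while dissipating little and wasting almost none of its measurements. A linear system cannot. It needs $\dot\sigma\,\dot T_{y\to x}\ge\mathcal P^2/4$, with or without noise correlation. For a trapped particle under bipartite linear feedback, reducing the incoming transfer also wastes measured information, at the rate given by Eq. (16).

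Our results concern steady states of even variables. We have not determined the full range of the rates within the bipartite linear subclass. We also do not know whether the constant in Eq. (16) persists in traps of higher dimension.

## Appendix A: Rates of a sampled linear system

Sample the system at spacing $\tau$ and divide the quantities of Sec. II by $n\tau$. Let $n\to\infty$, and then let $\tau\to0$ through powers of two. Every sampled sequence satisfies the hypotheses of Sec. III.

Given $z_0$, the vector $x_1$ has mean $x_0+\tau b^\tau_x(z_0)$ and covariance $\Sigma^\tau=\tau Q_{xx}+O(\tau^2)$, where $b_x^\tau=b_x+O(\tau)$ is linear. The mean boundary terms vanish by stationarity, so

$$\frac{\sigma_x}{n\tau}=\frac1\tau\left\langle\ln\frac{p(x_1|z_0)}{p(x_0|z_1)}\right\rangle=\Big\langle\big(b_x^\tau(z_0)+b_x^\tau(z_1)\big)^{\mathsf T}(\Sigma^\tau)^{-1}(x_1-x_0)\Big\rangle ,$$

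where both densities are the forward transition kernel. The limit is the Stratonovich expression in Eq. (4). The same calculation for the whole of $z$ gives $\dot\sigma$.

As $n\to\infty$,

$$\frac{T_{y\to x}}{n\tau}\to\frac1{2\tau}\ln\det\big(1+\tau^2(\Sigma^\tau)^{-1}\Pi^\tau\big),$$

where $\Pi^\tau$ is the covariance of $b_x^\tau$ given the infinite sampled past of $X$. Paths are continuous, so these sampled pasts increase to the continuous past. Martingale convergence gives $\Pi^\tau\to\operatorname{Cov}(b_x-\hat b_x)$, which yields the last formula in Eq. (4).

## Appendix B: Heat and transfer entropy rates under linear feedback

In Eq. (13) the drift $b=-ax+y$ has $db\,dx=-a\,dt$. Thus $\mathcal P=-2\langle b\circ dx\rangle/dt=a-2\langle b^2\rangle$.

The transfer functions from $\dot W$ and $y_0$ to $b$ are $(\lambda H-a)/(\lambda+a)$ and $\lambda/(\lambda+a)$. Apply Parseval's identity. The term $a/(\lambda+a)$ has squared norm $a/2$, and its inner product with $\lambda H/(\lambda+a)$ is $aH(a)/2$. This gives Eq. (14).

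For transfer entropy rates we use the standard continuous-time expression underlying Eq. (4). It is half the mean square difference between the drift conditioned on the joint past and the drift conditioned on the target's past, in units of the target's noise.

Let $U$ be a set of coordinates of a stable Ornstein–Uhlenbeck process, normalised to have unit noise covariance. Let $S_U$ be its spectral density, $\beta$ its drift, and $\hat\beta$ the conditional mean of $\beta$ given the past of $U$. The stationary Kalman–Bucy filter [22] gives a factorisation $S_U=\Psi\Psi^*$, where $\det\Psi$ has no zeros or poles in the open right half-plane and

$$\lambda\Psi=1+\Gamma/\lambda+O(\lambda^{-2}),\qquad\Gamma=\operatorname{Cov}(\beta-\hat\beta)+d\beta\,dU^{\mathsf T}/dt .$$

For a real rational function $f=\prod_k(\lambda-z_k)/(\lambda-p_k)$, direct integration gives

$$\frac1{2\pi}\int\ln|f(i\omega)|^2d\omega=\sum_k\big(|\operatorname{Re}z_k|-|\operatorname{Re}p_k|\big).\tag{B1}$$

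Taking $f=\det(\lambda\Psi)$, we obtain

$$\frac1{2\pi}\int\ln\det(\omega^2S_U)\,d\omega=\operatorname{tr}\Gamma=\langle|\beta-\hat\beta|^2\rangle+d\beta\cdot dU/dt .\tag{B2}$$

For Eq. (13) the spectral densities satisfy

$$S_x=\frac{|1+H|^2+N}{\omega^2+a^2},\qquad S_y=|H|^2+N,\qquad\det S_{(x,y)}=\frac N{\omega^2+a^2}.$$

Apply Eq. (B2) to $x$, using $\frac1{2\pi}\int\ln[\omega^2/(\omega^2+a^2)]\,d\omega=-a$. This gives

$$4\pi\dot T_{y\to x}=\int\ln(|1+H|^2+N)\,d\omega=\int\ln(1+\nu)\,d\omega+\int\ln|1+H|^2d\omega .$$

Since $H=O(\lambda^{-2})$, the zeros and poles of $1+H$ have equal sums. By Eq. (B1), the last integral is $4\pi$ times the sum of the real parts of the zeros in the right half-plane. This is Bode's integral, and it proves the second part of Eq. (15) with its equality condition.

Finally apply Eq. (B2) to the normalised $y$ and to the normalised pair, and subtract. The drift of $x$ is known exactly from the pair. By orthogonality, the difference between the two estimation errors for the drift of $y$ is $2\dot T_{x\to y}$. The terms in $a$ cancel, leaving $4\pi\dot T_{x\to y}=\int\ln(S_y/N)\,d\omega$. This is the first part of Eq. (15).

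## Appendix C: Controllers that attain the logarithmic law

The controllers below attenuate all high frequencies by a fixed large factor. At the frequencies that matter to the particle, this acts as a delay of half a relaxation time.

Set $a=1$ and $k=e^{-1/2}$, and fix $\delta>0$. For a large parameter $\ell$, let

$$n=\lceil\ell^2\rceil,\qquad\Omega=2\ell/\pi,\qquad\Omega'=\Omega\,e^{\ell/2n}.$$

The Butterworth polynomial is $B_n(\lambda)=\prod_{j=1}^n(1+\zeta_j\lambda)$, with $\zeta_j=e^{i\pi(2j-1-n)/2n}$. Its zeros lie in the open left half-plane. It satisfies $|B_n(i\omega)|^2=1+\omega^{2n}$, and $\sum_j\zeta_j=1/\sin(\pi/2n)$. Define

$$G(\lambda)=\frac{B_n(\lambda/\Omega')}{B_n(\lambda/\Omega)}\,\frac\Omega{\lambda+\Omega},\qquad H(\lambda)=\frac{k\,G(\lambda)}{\lambda+\delta},\qquad N(\omega)=\frac{e^{-\ell}\,\Omega^2}{\omega^2+\Omega^2}.$$

This feedback is bipartite linear, and $|G|\le1$ in the closed right half-plane.

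**The limiting delay.** Uniformly for bounded $\lambda$,

$$\ln\frac{B_n(\lambda/\Omega')}{B_n(\lambda/\Omega)}=-\int_{1/\Omega'}^{1/\Omega}\sum_j\frac{\zeta_j\lambda}{1+r\zeta_j\lambda}\,dr=-\Big(\frac1\Omega-\frac1{\Omega'}\Big)\Big[\frac\lambda{\sin(\pi/2n)}+O(n/\Omega)\Big].$$

Since $1/\Omega-1/\Omega'\sim\pi/4n$, we have $G\to e^{-\lambda/2}$ uniformly on bounded sets as $\ell\to\infty$.

**The power.** Dominated convergence in Eq. (14), together with $\int N\,d\omega\to0$, gives

$$\mathcal P\to\frac{2ke^{-1/2}-k^2}{1+\delta}=\frac1{e(1+\delta)}.\tag{C1}$$

**The incoming transfer.** Let $\operatorname{Re}\lambda\ge0$. If $|\lambda|\ge1$, then $|1+H|\ge1-k$. If $|\lambda|\le1$, then $\operatorname{Re}G>0$ for large $\ell$, so $|1+H|\ge\delta/(1+\delta)$.

Thus $1+H$ is bounded away from zero in the closed right half-plane. The force is therefore realised by the stable, strictly proper filter $(\lambda+1)H/(1+H)$ acting on $x$, plus independent noise. Equality holds in Eq. (15), and

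$$\dot T_{y\to x}=O\Big(\int N\,d\omega\Big)=O(\ell e^{-\ell}).\tag{C2}$$

**The outgoing transfer.** We have

$$\gamma=\frac{k^2}{\omega^2+\delta^2}\;\frac{\Omega'^{\,2n}+\omega^{2n}}{\Omega^{2n}+\omega^{2n}},$$

and the second factor is at least one. Using $\int\ln(1+|\omega|^{-p})\,d\omega=2\pi/\sin(\pi/p)$ for $p>1$, we obtain

$$\dot T_{x\to y}\le\frac k2+\frac{\Omega'-\Omega}{2\sin(\pi/2n)}=\big(1+o(1)\big)\frac{\ell^2}{\pi^2}.\tag{C3}$$

Also $\dot T_{x\to y}\ge1$ for large $\ell$, because $\gamma\to\infty$ uniformly on bounded sets.

Now choose $\ell=\Lambda+2\ln\Lambda$, with $\Lambda=\ln(1/\epsilon)$. By Eq. (C2), $\dot T_{y\to x}\le\epsilon\,\dot T_{x\to y}$ for small $\epsilon$. Equations (C1) and (C3) then give

$$\liminf_{\epsilon\to0}\ \mathcal E(\epsilon)\ln^2\epsilon\ \ge\ \frac{\pi^2}{e(1+\delta)}.$$

Letting $\delta\to0$ completes the proof of Eq. (16).
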